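# What a Median Can Certify: A Borell-TIS Inequality on $m$ Points, Optimal up to the Factor $e/(e-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A trajectory modeled by a Gaussian process can be certified as safe by estimating a median and extrapolating to the tail with the Borell-TIS inequality. In practice the trajectory has $m$ points with known marginal distributions, and the inequality ignores most of this information. We ask for the best safety bound that follows from the marginals and the median of the standardized minimum. We give a bound in the form of a one-dimensional integral. It is valid for every correlation matrix and never exceeds the Borell-TIS bound or the union bound. For every $m$, all marginals and every safety level, it is optimal up to the factor $e/(e-1)<1.59$. Earlier refinements of the Borell-TIS inequality on $m$ points were sharp only up to a factor $m^{o(1)}$. The proof rests on a new isoperimetric inequality for polyhedra in Gaussian space.

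## 1 INTRODUCTION

In safe active learning, an experiment is run along a trajectory only if the posterior probability of violating a constraint is below a small level $\alpha$ (Zimmer et al., 2018). For a Gaussian process (GP), this is a tail probability of the minimum of a Gaussian vector. Plain Monte-Carlo (MC) sampling needs about $1/\alpha$ paths to resolve it.

Tebbe et al. (2024) avoid this cost by sampling a median and applying the Borell-TIS inequality. The result is conservative. The inequality covers arbitrary index sets, whereas their examples include grids of 5 and 50 points, at each of which the posterior mean and variance are known. This leads to the following question.

> *Given the $m$ marginals and one median, what is the smallest failure probability that can be guaranteed?*

We answer it up to a factor of 1.59. The method is to pretend that all points share one common Gaussian factor, apply the union bound conditionally on that factor, and choose the strength of the factor to reproduce the observed median. The true process need not have a common factor, and its correlations may have either sign. We prove that the extrapolation is nevertheless always valid.

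Our contributions are:

- We prove a *comparison theorem* for Gaussian maxima whose two extreme cases are the union bound and the Borell-TIS inequality (Theorem 1).
- We derive a *safety bound that is optimal up to $e/(e-1)$*, and a sequential test based on it (Theorem 2, Corollary 4).
- We establish an *isoperimetric inequality for polyhedra* that keeps track of the individual facets (Theorem 5).
- We find the *exact order*, including the power of $\log m$, of the moderate deviations studied by Ding et al. (2015) and Chen (2026) (Corollary 6).

## 2 PRELIMINARIES

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The variables $g,\xi,\xi_1,\xi_2,\dots$ are independent standard normals. Inequalities between vectors, and the addition of a scalar to a vector, are understood coordinatewise.

### 2.1 Safety of a trajectory

Let $Z\in\mathbb R^m$ be the Gaussian posterior of the safety indicator on the grid, with means $\mu_i$ and standard deviations $\sigma_i>0$. The failure probability is $P^*=P(\min_i Z_i\le0)$.

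For positive means, Tebbe et al. (2024) use the centered vector $X_i=(\mu_i-Z_i)/\mu_i$. Let $\tilde m$ be the median of $\max_iX_i$ and $\tilde\sigma=\max_i\sigma_i/\mu_i$. If $\tilde m\le1$, their bound is
$$P^*\le P^\dagger=\bar\Phi\big((1-\tilde m)/\tilde\sigma\big).$$

We normalize by the standard deviations instead. Define the *margins* $h_i=\mu_i/\sigma_i$ and the *clearance* $D=\min_i Z_i/\sigma_i$. The median of $D$ is at most $\min_i h_i$. For a random vector $Y$ put
$$p_Y(x)=P(Y_i>x_i\text{ for some }i).$$
With $Y_i=(\mu_i-Z_i)/\sigma_i$ we have $P^*=p_Y(h)$ and $P(D<d)=p_Y(h-d)$.

### 2.2 Gaussian isoperimetry

Let $I=\varphi\circ\Phi^{-1}$ on $(0,1)$ and $I=0$ elsewhere. This function is concave on $[0,1]$ and subadditive on $[0,\infty)$. On $(0,1)$ it satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$.

We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) in two forms. A polyhedron of standard Gaussian measure $F$ has Gaussian surface area at least $I(F)$. A 1-Lipschitz function $f$ of a standard Gaussian vector with $P(f>0)\le\frac12$ satisfies $P(f>u)\le\bar\Phi(u)$ for $u\ge0$.

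## 3 RELATED WORK

Ding et al. (2015) showed that the Borell-TIS exponent improves when the expected maximum of $m$ variables is of order $\sqrt{\log m}$, and asked for the optimal exponent. Chen (2026) found it by combining Ehrhard's inequality with the union bound. This is the closest result to ours. It concerns centered vectors as $m\to\infty$ and is sharp up to a factor $m^{o(1)}$. Our bound holds for each $m$ and arbitrary marginals, and it loses only an absolute constant. As in both papers, equicorrelated vectors provide the lower bound.

Mulgund (2026) proved that the regular simplex has the stochastically largest maximum among centered Gaussian vectors with unit variances. That result gives the worst case for equal margins when no median is known. Integration and importance sampling methods that use the whole covariance matrix estimate $P^*$ directly (Genz, 1992; Botev, 2017; Owen et al., 2019). Our subject is what the median alone implies, and we make no runtime comparison with these methods.

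Applying the union bound conditionally on a shared noise component is the idea of the tangential bound in coding theory (Berlekamp, 1980). There the shared component is actually present. The point of Theorem 1 is that it need not be.

The proof of Theorem 5 follows the heat-flow approach to Gaussian inequalities (Bakry and Ledoux, 1996; Barthe and Maurey, 2000; Borell, 2003). Erecting a region over each facet goes back to Nazarov (2003), who used prisms to bound surface area from above.

## 4 TAIL BOUNDS FROM A MEDIAN

All proofs are in the supplement.

### 4.1 Comparison with a conditional union bound

For $x\in\mathbb R^m$ and a *loading* $\beta\in[0,1)$, define
$$B_\beta(x)=\mathbb E\min\Big\{1,\ \sum_{i=1}^m\bar\Phi\Big(\frac{x_i-\beta g}{\sqrt{1-\beta^2}}\Big)\Big\},$$
and set $B_1(x)=\bar\Phi(\min_i x_i)$. The map $\beta\mapsto B_\beta(x)$ is continuous on $[0,1]$. It is constant for $m=1$ and strictly decreasing for $m\ge2$, by (5) below.

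**Theorem 1.** *Let $Y\in\mathbb R^m$ be Gaussian with $\operatorname{Var}Y_i=1$, $\mathbb EY_i\le0$ and arbitrary correlations. Let $x\in\mathbb R^m$ and $\beta\in[0,1]$. If $p_Y(x)\le B_\beta(x)$, then*
$$p_Y(x+u)\le B_\beta(x+u)\qquad\text{for all }u\ge0.$$

In other words, the loading needed to explain an exceedance probability can only grow as the thresholds rise. The case $\beta=0$ is the union bound. The case $\beta=1$, $x=0$ gives the Borell-TIS inequality around the median.

### 4.2 Analytical bound

For $0\le d\le\min_i h_i$, define
$$\beta(d)=\min\{\beta\in[0,1]:B_\beta(h-d)\le\tfrac12\},\qquad P^\ddagger(h,d)=B_{\beta(d)}(h).$$
Evaluating $P^\ddagger$ takes a bisection over one-dimensional integrals, whose integrands cost $O(m)$ operations. Let $P^{\rm opt}(h,d)$ be the supremum of $P^*$ over all Gaussian vectors with margins $h$ and median clearance at least $d$. By definition, this is the best bound that can be derived from these data.

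**Theorem 2.** *For all $m$, $h$ and $0\le d\le\min_i h_i$,*
$$(1-e^{-1})\,P^\ddagger(h,d)\ \le\ P^{\rm opt}(h,d)\ \le\ P^\ddagger(h,d)\ \le\ \min\Big\{\bar\Phi(d),\sum_i\bar\Phi(h_i)\Big\}.$$
*Whenever $P^\dagger$ is defined, the median clearance $d$ is nonnegative and $\bar\Phi(d)\le P^\dagger$.*

A weaker closed form shows where the gain comes from. On $m$ points, a large median uses up part of the variance.

**Corollary 3.** *Let $X\in\mathbb R^m$, $m\ge3$, be centered Gaussian with variances at most one, and let $b=\bar\Phi^{-1}(1/m)$. If $0\le a\le b$ and $P(\max_iX_i>a)\le\frac12$, then for $u\ge0$*
$$P\Big(\max_iX_i>a+u\Big)\le P\Big(\sqrt{1-a^2/b^2}\;g+\frac a{b^2}\,E>u\Big),$$
*where $E$ is a standard exponential variable independent of $g$.*

### 4.3 Semi-analytical bound

The new bound fits into the adaptive scheme of Tebbe et al. (2024). Fix $\epsilon\in(0,1)$ and sample sizes $M_1<M_2<\cdots$. In round $r$, put
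$$n_r=\Big\lfloor \frac{M_r}2-\sqrt{\frac{M_r}{2}\log\frac{\pi^2r^2}{6\epsilon}}\Big\rfloor .$$
If $n_r\ge1$, let $\hat d_r$ be the $n_r$-th smallest of $M_r$ independently simulated clearances, capped at $\min_ih_i$. Declare the trajectory safe if $\hat d_r\ge0$ and $P^\ddagger(h,\hat d_r)<\alpha$.

**Corollary 4.** *If $P^*\ge\alpha$, the probability that the trajectory is ever declared safe is at most $\epsilon$.*

### 4.4 An isoperimetric inequality for polyhedra

The rate at which $p_Y(x+u)$ decreases in $u$ is the Gaussian surface area of a polyhedron. Theorem 1 therefore needs a lower bound on surface area that depends on the facets.

For $x,y\in\mathbb R$ and $\theta\in[0,\pi/2]$, set $a=x\cos\theta+y\sin\theta$ and $b=x\sin\theta-y\cos\theta$. Define
$$V_\theta(x,y)=P(\xi_1>x,\ \xi_1\cos\theta+\xi_2\sin\theta<a),\qquad S_\theta(x,y)=\varphi(a)\bar\Phi(b).$$
Thus $V_\theta$ is the Gaussian measure of a planar wedge with apex $(x,y)$ and angle $\theta$. Its two sides have Gaussian lengths $\varphi(x)\Phi(y)$ and $S_\theta$.

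**Theorem 5.** *Let $m\ge2$, let $Y\sim\mathcal N(0,R)$ with a nonsingular correlation matrix $R$, and let $x\in\mathbb R^m$. Define $F$ and $y_i$ by*
$$F=P(Y\le x),\qquad \Phi(y_i)=P(Y_j\le x_j\text{ for all }j\ne i\mid Y_i=x_i).$$
*Then, for all $\theta_1,\dots,\theta_m\in[0,\pi/2]$,*
$$I\Big(F+\sum_iV_{\theta_i}(x_i,y_i)\Big)\le\sum_iS_{\theta_i}(x_i,y_i).$$

When all angles are zero, this is the classical inequality. In general, one erects a roof of slope $\theta_i$ over facet $i$, and computes its volume and area as if the facet were a half-space of the same measure within its hyperplane. The theorem says that the isoperimetric inequality survives this substitution.

## 5 EXAMPLES

### 5.1 Two points

For $m=2$, take $Y_{1,2}=\beta g\pm\sqrt{1-\beta^2}\,\xi$. Given $g$, the two exceedance events are either disjoint or cover the whole space, so $p_Y=B_\beta$. Every correlation arises in this way. Hence $P^\ddagger=P^*$ when $d$ is the median clearance.

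### 5.2 Fifty points

Let $m=50$, all margins $h_i=3.9$, and $d=2.9$. Evaluating the formulas gives $\beta(d)\approx0.91$ and the following rounded values.

| Union bound | Borell-TIS bound $P^\dagger$ | New bound $P^\ddagger$ |
|---|---|---|
| $2.4\cdot10^{-3}$ | $1.9\cdot10^{-3}$ | $0.85\cdot10^{-3}$ |

Of the three, only the new bound certifies the level $\alpha=10^{-3}$. By Theorem 2, no bound based on the same data can go below $0.5\cdot10^{-3}$.

### 5.3 Moderate deviations

**Corollary 6.** *Fix $c\in(0,\sqrt2)$ and $\kappa>0$ with $\gamma=c\kappa/(2-c^2)<1$. Consider centered Gaussian vectors $X\in\mathbb R^m$ with variances at most one and $\mathbb E\max_iX_i=c\sqrt{\log m}$. As $m\to\infty$,*
$$\sup_X P\Big(\max_iX_i>(c+\kappa)\sqrt{\log m}\Big)\ \asymp\ m^{-\kappa^2/(2-c^2)}\,(\log m)^{-(1+\gamma^2)/2},$$
*with constants depending only on $c$ and $\kappa$.*

The condition $\gamma<1$ includes the range $c+\kappa\le\sqrt2$ considered by Ding et al. (2015). The exponent of $m$ is due to Chen (2026), and the logarithmic factor is new. For $c=1$ and $\kappa=\frac12$, the Borell-TIS and union bounds both give $m^{-1/8+o(1)}$, while the worst case has order $m^{-1/4}(\log m)^{-5/8}$.

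## 6 CONCLUSION

The marginals and the median clearance determine the worst-case failure probability up to the factor $e/(e-1)$, through a one-dimensional integral. The bound uses the same simulated paths as the Borell-TIS certificate and is never weaker.

Two questions remain open. The first is the exact worst case for $m\ge3$. For equal margins we conjecture that an equicorrelated vector attains it. The second concerns fine grids. For fixed equal margins and fixed $d$, our bound tends to the Borell-TIS bound as $m\to\infty$. A version for smooth trajectories should replace $m$ by a length.

---

# Supplementary Materials

## A Proofs

We first prove Theorem 5. We then compare a polyhedron with a factor model that has a separate loading for each facet (Lemma 8), and show that equal loadings are the worst case (Lemma 7). Theorem 1 follows by integration.

### A.1 Proof of Theorem 5

**Step 1: cones.** Let $\mathcal L=\Delta+z\cdot\nabla$. Let $C$ be a cone, $\Xi$ a standard Gaussian vector, and $G(z)=P(z-\Xi\in C)$. Then
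$$\mathcal LG=0,\qquad|\nabla G|\le I(G).\tag{1}$$
The first identity holds because $G(z/\sqrt t)=P(z-\sqrt t\,\Xi\in C)$ solves the heat equation. For the second, the derivative in a unit direction $e$ is $-\mathbb E[\langle e,\Xi\rangle;\,z-\Xi\in C]$. Among events of given probability, this is maximized by a half-space.

**Step 2: one wedge.** Write $\beta=\cos\theta$, $\delta=\sin\theta$ and $k=\varphi(a)[\varphi(b)-b\bar\Phi(b)]$. Polar coordinates around the apex give $\partial_\theta V=\int_0^\infty r\varphi(a)\varphi(b+r)\,dr=k$. Direct differentiation gives the other identities in
$$\partial_\theta V=k,\quad\partial_\theta S=-ak,\quad\partial_xV=\beta S-\varphi(x)\Phi(y),\quad\partial_yV=\delta S.\tag{2}$$

Let $L_x=\partial_x^2+x\partial_x$ and $L_y=\partial_y^2+y\partial_y$. By (1), $(L_x+L_y)V=0$. By rotation invariance, $(L_x+L_y)S=-S$. Since $y=\delta a-\beta b$, we have $\partial_yS+yS=\beta k$. Also $\partial_yk=\beta S-\delta ak$. Hence
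$$L_yV=\beta\delta k,\qquad L_yS=\beta\,\partial_yk-S=-\delta^2S-\beta\delta ak.$$
For constants $\rho$ and $s$, it follows that
$$(L_x+\rho L_y)(S+sV)=-(\beta^2+\delta^2\rho)S-(1-\rho)\,\beta\delta k\,(s-a).\tag{3}$$

**Step 3: a differential inequality.** Write $Y_i=\langle v_i,\Xi\rangle$ with linearly independent unit vectors $v_i\in\mathbb R^m$. Parametrize the thresholds as $x_i=\langle v_i,z\rangle$ with $z\in\mathbb R^m$. Then $F$ has the form of Step 1, and $\nabla F=\sum_i\varphi(x_i)\Phi(y_i)v_i$.

The function $\Phi(y_i)$ also has that form, with the cone $\{w:\langle v_j-R_{ij}v_i,w\rangle\ge0\text{ for }j\ne i\}$. This cone is invariant under translation along $v_i$. So (1) gives
$$\nabla y_i\perp v_i,\qquad\rho_i:=|\nabla y_i|^2\le1,\qquad\mathcal Ly_i=\rho_iy_i.$$
By the chain rule, $\mathcal L$ acts on functions of $(x_i,y_i)$ as $L_x+\rho_iL_y$.

Abbreviate $V_i=V_{\theta_i}(x_i,y_i)$, and index the other quantities of Step 2 in the same way. Put
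$$U=F+\sum_iV_i,\qquad\mathcal E(z,\theta)=\sum_iS_i-I(U).$$
We claim:
$$\text{if }\mathcal E(z,\theta)<0\text{ and }\theta\text{ minimizes }\mathcal E(z,\cdot)\text{ on }[0,\pi/2]^m,\text{ then }\mathcal L\mathcal E(z,\theta)\le0.\tag{4}$$

At such a point $U\in(0,1)$, so $\mathcal E$ is smooth nearby. Let $s=\Phi^{-1}(U)$ at this point. By (2), $\partial_{\theta_i}\mathcal E=k_i(s-a_i)$. Either this derivative vanishes or $\theta_i\in\{0,\pi/2\}$. In both cases $\beta_i\delta_ik_i(s-a_i)=0$. With $\ell_i=\beta_i^2+\delta_i^2\rho_i$, equation (3) and $\mathcal LF=0$ yield
$$\mathcal L\mathcal E=\sum_i(\mathcal LS_i+s\,\mathcal LV_i)+\frac{|\nabla U|^2}{I(U)}=-\sum_i\ell_iS_i+\frac{|\nabla U|^2}{I(U)}.$$

By (2), the term $\nabla F$ cancels in $\nabla U$, leaving $\nabla U=\sum_iS_i(\beta_iv_i+\delta_i\nabla y_i)$. The vector in parentheses has squared length $\ell_i$. The Cauchy–Schwarz inequality gives $|\nabla U|^2\le(\sum_iS_i)(\sum_i\ell_iS_i)$. Since $\sum_iS_i<I(U)$, claim (4) follows.

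**Step 4: maximum principle.** Use the subadditivity of $I$, and apply the isoperimetric inequality to the polyhedron and to each wedge. This gives
$$I(U)\le I(F)+\sum_iI(V_i)\le\sum_iS_i+2\sum_i\varphi(x_i).$$
For $\eta>0$ and $t\ge0$, let
$$\mathcal W(t,z,\theta)=\mathcal E(z,\theta)+2e^{-t}\sum_i\varphi(x_i)+\eta e^{(2m+3)t}(1+|z|^2).$$
Then $\mathcal W>0$ at $t=0$. Since $\mathcal E\ge-\varphi(0)$, also $\mathcal W>0$ for large $|z|$, uniformly in $t$ and $\theta$.

Suppose $\mathcal W$ has a zero, and take one with the smallest $t$. There $\mathcal E<0$, the angle $\theta$ minimizes $\mathcal E(z,\cdot)$, and $(\partial_t-\mathcal L)\mathcal W\le0$. But $\mathcal L\varphi(x_i)=-\varphi(x_i)$, so (4) gives
$$(\partial_t-\mathcal L)\mathcal W=-\mathcal L\mathcal E+\eta e^{(2m+3)t}\big(3+(2m+1)|z|^2\big)>0.$$
This is a contradiction, so $\mathcal W>0$ everywhere. Letting $\eta\to0$ and then $t\to\infty$ gives $\mathcal E\ge0$. ∎

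### A.2 Factor models

Let $m\ge2$. A *model* is a pair $(x,\boldsymbol\beta)\in\mathbb R^m\times[0,1)^m$. Put $\delta_i=\sqrt{1-\beta_i^2}$ and
$$b_i(t)=\frac{x_i-\beta_it}{\delta_i},\qquad\Lambda(t)=\sum_i\bar\Phi(b_i(t)),\qquad B=\mathbb E\min\{1,\Lambda(g)\}.$$
Call the model *regular* if $\boldsymbol\beta\ne0$ and $B<1$. Then $\Lambda'>0$, and there is a unique $s$ with $\Lambda(s)=1$. It depends smoothly on the model. We have
$$B=\bar\Phi(s)+\sum_iW_i(s),\qquad W_i(t)=P(g<t,\ \beta_ig+\delta_i\xi>x_i).$$
Write $b_i=b_i(s)$, $c_i=(s-\beta_ix_i)/\delta_i$ and
$$A_i=\varphi(x_i)\Phi(c_i),\qquad A=\sum_iA_i,\qquad w_i=\varphi(s)\varphi(b_i)/\delta_i.$$

The expression for $B$ is stationary in $s$. Moreover, the derivative of a bivariate normal distribution function in the correlation is its density (Plackett, 1954). Therefore
$$\partial B/\partial x_i=-A_i,\qquad\partial B/\partial\beta_i=-w_i.\tag{5}$$
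So $A$ plays the role of the surface area of the model.

**Lemma 7.** *Let $(x',\boldsymbol\beta')$ be regular, let $x^\circ\le x'$, and let $\beta^\circ\in(0,1)$ satisfy $B_{\beta^\circ}(x^\circ)=B(x',\boldsymbol\beta')=:q$. Then $A(x',\boldsymbol\beta')\ge A(x^\circ,\beta^\circ\mathbf 1)$.*

*Proof.* We deform one model into the other, keeping $B$ fixed and never increasing $A$.

Let $\mathcal D=\sum_j\partial/\partial x_j$, so that $A=-\mathcal DB$. By (5), $\partial A/\partial\beta_i=\mathcal Dw_i$ and $\partial A/\partial x_i=\mathcal DA_i$. Put
$$\bar\beta=\frac{\sum_iw_i\beta_i}{\sum_iw_i}>0,\qquad e_i=\frac{\bar\beta-\beta_i}{\delta_i},$$
so that $\sum_i\varphi(b_i)e_i=0$. Differentiating $\Lambda(s)=1$ gives $\mathcal Ds=1/\bar\beta$ and $\mathcal Db_i=e_i/\bar\beta$. Hence $\mathcal Dw_i=-w_i(s+b_ie_i)/\bar\beta$.

*Equalizing the loadings.* Keep $x'$ fixed and follow the flow $\dot\beta_i=\bar\beta-\beta_i$. All loadings become positive at once. Their minimum does not decrease, their maximum does not increase, and their differences decay exponentially. So the flow exists for all times and converges to $\beta''\mathbf 1$ for some $\beta''\in(0,1)$. Along it, $\dot B=0$ and
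$$\dot A=-\frac{\varphi(s)}{\bar\beta}\sum_ib_i\varphi(b_i)e_i^2.$$

We show that the sum is nonnegative. This is clear if all $b_i\ge0$. Otherwise, say $b_1=-r<0$. Then $\sum_{i\ge2}\bar\Phi(b_i)=\bar\Phi(r)$, so $b_i\ge r$ for $i\ge2$. The function
$$\frac{b\,\bar\Phi(b)}{\varphi(b)}=\int_0^\infty e^{-t-t^2/(2b^2)}\,dt$$
increases for $b>0$. It follows that $\sum_{i\ge2}\varphi(b_i)/b_i\le\varphi(r)/r$. By Cauchy–Schwarz,
$$\varphi(r)^2e_1^2=\Big(\sum_{i\ge2}\varphi(b_i)e_i\Big)^2\le\frac{\varphi(r)}r\sum_{i\ge2}b_i\varphi(b_i)e_i^2.$$
This is the required inequality, and $\dot A\le0$.

*Lowering the thresholds.* Move $x$ linearly from $x'$ to $x^\circ$. Throughout, $B_{\beta''}(x)\ge q\ge B_{\beta^\circ}(x)$. By (5), there is a smoothly varying common loading $\beta\in[\beta'',\beta^\circ]$ with $B_\beta(x)=q$. For equal loadings, $\mathcal Dc_i=\delta/\beta$ and $x_i=(s-\delta c_i)/\beta$. Thus
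$$\mathcal Dw_i=-\frac s\beta w_i,\qquad\mathcal DA_i=-\frac s\beta A_i+\frac\delta\beta\varphi(x_i)\big[\varphi(c_i)+c_i\Phi(c_i)\big].$$
The bracket is positive, $\dot B=0$ and $\dot x_i\le0$. Consequently
$$\dot A=\frac s\beta\dot B+\frac\delta\beta\sum_i\varphi(x_i)\big[\varphi(c_i)+c_i\Phi(c_i)\big]\dot x_i\le0.\qquad∎$$

### A.3 Comparing a polyhedron with a factor model

**Lemma 8.** *In the setting of Theorem 5, let $F_i=\varphi(x_i)\Phi(y_i)$ and $\eta\in(0,1)$. There is a regular model $(x',\boldsymbol\beta)$ with $x'\ge x$, $B=1-F$, and $(1-\eta)A_i\le F_i$ for all $i$.*

*Proof.* Put $q=1-F$. Since $R$ is nonsingular and $m\ge2$, we have $F_i>0$ and $0<q<B_0(x)$. To $\lambda\in[0,L]^m$ associate the model
$$\beta_i=\min\{\lambda_i,1-\eta\},\qquad x_i'=x_i+(\lambda_i-1+\eta)_+.$$
Choose $L$ so large that $\lambda_i=L$ implies $\varphi(x_i')<F_i$ and $\bar\Phi(x_i')<q/m$. Then $B(0)>q>B(L\mathbf 1)$. The compact set $\mathcal N=\{\lambda:B(\lambda)=q\}$ consists of regular models. On it, define the continuous functions $f_i=(1-\eta)A_i-F_i$.

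**Claim.** *For each $\lambda\in\mathcal N$ there is an $i$ with $\lambda_i>0$ and $f_i(\lambda)\le0$.*

Suppose instead that $f_i>0$ on the nonempty set $J=\{i:\lambda_i>0\}$. Let $s$, $b_i(\cdot)$ and $W_i$ belong to the model $\lambda$. Define the nonnegative convex functions $K_i(t)=\int_{-\infty}^tW_i$. Differentiation shows that
$$K_i(t)=tW_i(t)+\varphi(t)\bar\Phi(b_i(t))-\beta_i\varphi(x_i')\,\Phi\Big(\frac{t-\beta_ix_i'}{\delta_i}\Big).\tag{6}$$
Let $H(t)=\varphi(t)+t\Phi(t)-tF-\sum_iK_i(t)$. Then $H'(s)=1-B-F=0$, and $H''=\varphi\,(1-\Lambda)\ge0$ on $(-\infty,s]$. Using (6) and $\Lambda(s)=1$, we get
$$H(t)\ge H(s)=\sum_{i\in J}\beta_iA_i\qquad\text{for }t\le s.\tag{7}$$

We contradict (7) by applying Theorem 5 with the following angles.

- If $0<\lambda_i\le1-\eta$, take $\cos\theta_i=\beta_i$. Here $x_i'=x_i$, and $F_i<A_i$ implies $a_i=\beta_ix_i+\delta_iy_i<s$. We have $V_i=W_i(a_i)$. By (6) and convexity,
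$$S_i+tV_i=\beta_iF_i+K_i(a_i)+(t-a_i)K_i'(a_i)\le\beta_iF_i+K_i(t).$$
- If $\lambda_i>1-\eta$, take $\theta_i=0$. Then $V_i=0$ and $S_i=F_i<\beta_iA_i$.
- If $\lambda_i=0$, take $\theta_i=\pi/2$. Then $V_i=\bar\Phi(x_i)\Phi(y_i)$ and $S_i=\bar\Phi(x_i)\varphi(y_i)$.

The first two cases show that, for all $i\in J$ and $t\in\mathbb R$,
$$V_i\le W_i(s),\qquad S_i+tV_i<\beta_iA_i+K_i(t).\tag{8}$$

Let $p=\sum_{i\notin J}\bar\Phi(x_i)$, which is less than $\Lambda(s)=1$. Since $F+\sum_{i\in J}W_i(s)=(1-p)\Phi(s)$, there is a $t\le s$ with
$$F+\sum_{i\in J}V_i=(1-p)\Phi(t).$$
Theorem 5 and the concavity of $I$ give
$$\sum_iS_i\ge I\Big((1-p)\Phi(t)+\sum_{i\notin J}\bar\Phi(x_i)\Phi(y_i)\Big)\ge(1-p)\varphi(t)+\sum_{i\notin J}S_i.$$
For $i\notin J$ we have $K_i(t)=\bar\Phi(x_i)[\varphi(t)+t\Phi(t)]$. Therefore, by (8),
$$H(t)=(1-p)\varphi(t)+\sum_{i\in J}\big(tV_i-K_i(t)\big)\le\sum_{i\in J}\big(S_i+tV_i-K_i(t)\big)<\sum_{i\in J}\beta_iA_i.$$
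This contradicts (7) and proves the claim.

**A fixed point.** Extend the $f_i$ continuously to $[0,L]^m$, and take $C>\max_{i,\lambda}|f_i(\lambda)|$. Let $\Pi$ be the coordinatewise projection onto the box $[0,L]^m\times[-C,C]$. By Brouwer's theorem, the map
$$(\lambda,\nu)\mapsto\Pi\big(\lambda+f(\lambda)-\nu,\ \nu+q-B(\lambda)\big)$$
has a fixed point $(\lambda,\nu)$ in this box.

If $\nu=C$, then $\lambda=0$ and $q-B(\lambda)<0$, so the last coordinate is not fixed. If $\nu=-C$, then $\lambda=L\mathbf 1$ and $q-B(\lambda)>0$, with the same consequence. Hence $|\nu|<C$ and $\lambda\in\mathcal N$.

At the fixed point, $f_i\ge\nu$ whenever $\lambda_i>0$, and $f_i\le\nu$ whenever $\lambda_i<L$. The claim gives $\nu\le0$. Thus $f_i\le0$ if $\lambda_i<L$. If $\lambda_i=L$, then $f_i<0$ by the choice of $L$. ∎

### A.4 Proof of Theorem 1

For $m=1$ or $\beta=0$ the conclusion is the union bound. So let $m\ge2$, and assume first that $\beta\in(0,1)$ and that the correlation matrix $R$ is nonsingular.

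Write $p(u)=p_Y(x+u)$. Suppose $p(u)=B_{\beta^\circ}(x+u)$ for some $u$ and some $\beta^\circ\in(0,1)$. Apply Lemma 8 to $Y-\mathbb EY$ at the thresholds $x+u-\mathbb EY\ge x+u$. Then apply Lemma 7 with $x^\circ=x+u$ and let $\eta\to0$. This gives
$$-p'(u)=\sum_iF_i\ge A(x+u,\beta^\circ\mathbf 1).\tag{9}$$

Suppose the conclusion fails at some $u_1>0$. Let $u_0$ be the last point of $[0,u_1]$ with $p(u_0)=B_\beta(x+u_0)$. By (5), the equation $p(u)=B_{\beta(u)}(x+u)$ defines a smooth function $\beta(u)$ near $u_0$, with $\beta(u_0)=\beta$. Differentiating and using (9),
$$\beta'(u)\sum_iw_i=-p'(u)-A\ge0.$$
Hence $p(u)\le B_\beta(x+u)$ immediately to the right of $u_0$, a contradiction.

Now let $R$ be arbitrary and $\beta\in(0,1]$. For $0<\tilde\beta<\beta$, the hypothesis holds strictly with $\tilde\beta$ in place of $\beta$. It therefore persists when $R$ is replaced by $(1-\eta)R+\eta\,\mathrm{Id}$ for small $\eta>0$. Here $p_Y$ is continuous in $R$ because the marginals have no atoms. Apply the nonsingular case, let $\eta\to0$, and then let $\tilde\beta\uparrow\beta$. ∎

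### A.5 Proof of Theorem 2

Write $\beta=\beta(d)$, $\delta=\sqrt{1-\beta^2}$ and $x=h-d\ge0$. The number $\beta(d)$ exists because $B_1(x)\le\frac12$.

*Upper bound.* If $\beta=0$, use the union bound. Otherwise $B_\beta(x)=\frac12\ge p_Y(x)$ by continuity, and Theorem 1 with $u=d$ gives $P^*\le B_\beta(h)$.

*Lower bound.* Take $Y_i=\beta g+\delta\xi_i$ and $Z_i=\mu_i-\sigma_iY_i$. Given $g$, the exceedances are independent. For $p_i\in[0,1]$,
$$(1-e^{-1})\min\Big\{1,\sum_ip_i\Big\}\le1-\prod_i(1-p_i)\le\min\Big\{1,\sum_ip_i\Big\}.$$
Hence $(1-e^{-1})B_\beta\le p_Y\le B_\beta$ at all thresholds. At $x$, this shows that the median clearance is at least $d$. At $h$, it shows $P^*\ge(1-e^{-1})P^\ddagger$.

*Comparison with the classical bounds.* Clearly $B_\beta(h)\le\sum_i\bar\Phi(h_i)$. The inequality $P^\ddagger\le\bar\Phi(d)$ is immediate for $\beta=1$. For $\beta<1$, define $\psi$ by
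$$\sum_i\bar\Phi\big(x_i/\delta+\psi(t)\big)=\bar\Phi(t).$$
The subadditivity of $I$ gives $0<\psi'\le1$. Also $P(\psi(\xi)>v)=\min\{1,\sum_i\bar\Phi(x_i/\delta+v)\}$, so
$$B_\beta(x+u)=P\big(\beta g+\delta\psi(\xi)>u\big).$$
The variable $\beta g+\delta\psi(\xi)$ is a 1-Lipschitz function of $(g,\xi)$, and $B_\beta(x)\le\frac12$. Isoperimetry gives $B_\beta(x+d)\le\bar\Phi(d)$.

Finally, on the event $\{\max_iX_i\le\tilde m\}$ we have $Z_i/\sigma_i\ge(1-\tilde m)h_i\ge(1-\tilde m)/\tilde\sigma$ for all $i$. So the median clearance is at least $(1-\tilde m)/\tilde\sigma$. ∎

### A.6 Proof of Corollary 3

Let $\sigma_i^2=\operatorname{Var}X_i$. If $X=0$ there is nothing to prove. Otherwise, replace each coordinate of variance zero by a copy of a nondegenerate one. This does not change exceedances of nonnegative levels.

Put $Y_i=(X_i-a)/\sigma_i+a$, which has variance one and nonpositive mean. Then $Y_i>a$ if and only if $X_i>a$, and $X_i>a+u$ implies $Y_i>a+u$.

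Take $\delta=a/b$ and $\beta=\sqrt{1-\delta^2}$. Let $\zeta$ be independent of $g$, with $P(\zeta>v)=\min\{1,m\bar\Phi(v)\}$. Then $B_\beta(t\mathbf 1)=P(\beta g+\delta\zeta>t)$. Since $\zeta>b$ almost surely, $B_\beta(a\mathbf 1)\ge\frac12$, and Theorem 1 yields
$$P\Big(\max_iX_i>a+u\Big)\le P\big(\beta g+\delta(\zeta-b)>u\big).$$
It remains to note that $P(\zeta-b>v)=\bar\Phi(b+v)/\bar\Phi(b)\le e^{-bv}$ for $v\ge0$. ∎

### A.7 Proof of Corollary 4

Let $d$ be the median clearance. If $\hat d_r>d$, then fewer than $n_r$ of the $M_r$ samples are at most $d$. By Hoeffding's inequality, this has probability at most $6\epsilon/(\pi^2r^2)$. So with probability at least $1-\epsilon$, we have $\hat d_r\le d$ in every round. On that event, Theorem 2 gives $P^\ddagger(h,\hat d_r)\ge P^*\ge\alpha$ whenever $\hat d_r\ge0$. ∎

### A.8 Proof of Corollary 6

Let $L=\log m$, $a=c\sqrt L$, $u=\kappa\sqrt L$ and $b=\bar\Phi^{-1}(1/m)$. We use the classical estimates $b^2=2L-\log L+O(1)$ and $\mathbb E\max_{i\le m}\xi_i=b+O(1/b)$. Put $\beta^2=1-a^2/b^2$ and $z=u/\beta$. Then
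$$\beta^2=\frac{2-c^2}2-\frac{c^2\log L}{4L}+O(1/L),\qquad\frac{z^2}2=\frac{\kappa^2L}{2-c^2}+\frac{\gamma^2}2\log L+O(1).$$
So $\varphi(z)/z$ has the claimed order.

*Upper bound.* The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). Hence Corollary 3 applies for large $m$. Let $\lambda=\beta b^2/a$, so that $z/\lambda\to\gamma<1$. The bound of Corollary 3 equals
$$\bar\Phi(z)+\int_0^\infty\varphi(z-t)e^{-\lambda t}\,dt\le\varphi(z)\Big(\frac1z+\frac1{\lambda-z}\Big)=O\big(\varphi(z)/z\big).$$

*Lower bound.* Take $X_i=\beta'g+\delta'\xi_i$ with $\delta'=a/\mathbb E\max_i\xi_i$ and $\beta'=\sqrt{1-\delta'^2}$. Then $\mathbb E\max_iX_i=a$, $\delta'b=a+O(L^{-1/2})$ and $\beta'=\beta+O(1/L)$. Since $P(\max_i\xi_i>b)\ge1-e^{-1}$,
$$P\Big(\max_iX_i>a+u\Big)\ge(1-e^{-1})\,\bar\Phi\big(z+O(1/z)\big)\asymp\varphi(z)/z.\qquad∎$$
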